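# A COMPLEXITY THRESHOLD FOR LINEAR COMPLEMENTARITY PROBLEMS INVOLVING A SUBGRADIENT

Claude

*Autonomous unpublished manuscript*

A linear complementarity problem with a regular matrix $M$ remains solvable when a subgradient of a Lipschitz convex function is added. For fixed $M$, the cost of solving it to accuracy $\varepsilon$ is shown to depend on the sign of one number $\lambda(M)$. If $\lambda(M)>0$, then $O(\log^5(1/\varepsilon))$ subgradient queries suffice, although $M+M^T$ may have two negative eigenvalues. If $\lambda(M)<0$, at least $\varepsilon^{-1/2+o(1)}$ queries are needed, even with randomisation. The case $\lambda(M)=0$ is left open in general. For symmetric strictly copositive matrices and support functions the classification is complete.

## 1. INTRODUCTION

Let $M\in\mathbf R^{n\times n}$, $n\geqslant2$, and $r\in\mathbf R^n$. The linear complementarity problem asks for a vector $x$ with

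$$x\geqslant0,\qquad Mx+r\geqslant0,\qquad\langle x,Mx+r\rangle=0.\tag{1.1}$$

Parida, Sen and Kumar [**9**] brought in a convex function $h\colon\mathbf R^n\to\mathbf R$ and asked for $x$ and $y\in\partial h(x)$ with

$$x\geqslant0,\qquad Mx+y+r\geqslant0,\qquad\langle x,Mx+y+r\rangle=0.\tag{1.2}$$

Call $M$ *regular* if, for some $d>0$, the only solution of (1.1) is $x=0$ both for $r=0$ and for $r=d$. Theorem 1 of [**9**] says that (1.2) is then solvable for every $r$ and every finite support function $h$. Its proof needs only bounded subgradients, so it covers all Lipschitz convex $h$. We ask for which of these matrices a solution can also be found efficiently.

The matrix $M$ and the vector $r$ are known. A *query* at $x$ returns $h(x)$ and one element of $\partial h(x)$. We assume that $|r|\leqslant1$ and that $h$ is 1-Lipschitz. This is only a normalisation, since replacing $(h,r)$ by $(\eta^2h(\cdot/\eta),\eta r)$ multiplies all solutions by $\eta$. For $0<\varepsilon\leqslant1/2$, an *$\varepsilon$-solution* is a point within $\varepsilon$ of an exact solution of (1.2) for some $r'$ with $|r'-r|\leqslant\varepsilon$. Real arithmetic has unit cost. A randomised algorithm must always answer correctly, and is charged its worst-case expected cost.

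Say that $M$ is *symmetric on* a subspace $V$ if $\langle u,Mv\rangle=\langle v,Mu\rangle$ for all $u,v\in V$. Put

$$\lambda(M)=\min_V\ \max_{v\in V,\ |v|=1}\langle v,Mv\rangle,\tag{1.3}$$

where $V$ runs over the two-dimensional subspaces on which $M$ is symmetric, and $\min\emptyset=+\infty$. For each regular $M$ we prove the following.

(i) If $\lambda(M)>0$, a deterministic algorithm finds an $\varepsilon$-solution with $O(\log^5(1/\varepsilon))$ queries.

(ii) If $\lambda(M)<0$, every randomised algorithm that handles all 1-Lipschitz convex $h$ needs at least $\varepsilon^{-1/2+o(1)}$ queries.

The constants depend on $M$. A randomised version of (i) is polynomial in $n$, a condition number and $\log(R/\varepsilon)$, where $R$ bounds the solutions. Since $\lambda(M+cI)=\lambda(M)+c$, the matrices left undecided form a null set. Statement (i) applies to support functions. For support functions alone, (ii) is proved only when $M$ is symmetric and strictly copositive.

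Logarithmic dependence on $1/\varepsilon$ is classical for positive semidefinite $M$, by cutting planes (see [**8**]). One negative direction can be handled by bisection on a parameter, an idea familiar from rank-one games [**1**]. Anagnostides, Farina, Sandholm and Zhang [**2**] obtain logarithmic dependence for Lipschitz variational inequalities under the Minty condition. The problems in (i) can have two negative directions, disconnected solution sets and no Minty solution. In the other direction, affine variational inequalities are PPAD-complete on non-Euclidean $\ell_p$ balls when the matrix and the dimension vary [**3**]. Statement (ii) concerns each individual matrix. It rests on the lower bounds of Vavasis [**11**] and Bubeck and Mikulincer [**4**] for stationary points.

The threshold is not determined by the quadratic form of $M$: a skew-symmetric term can turn a hard problem into an easy one. The reason is a result on vector fields. Finding an approximate zero of a Lipschitz field in the plane takes, in general, of order $1/\varepsilon$ evaluations [**5**]. We show that $O(\log^4(1/\varepsilon))$ suffice if the divergence is bounded below by a positive constant.

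## 2. THE MAIN RESULTS

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm, and take $|d|=1$. The second smallest eigenvalue of a Hermitian matrix is denoted by $\lambda_2$. For a real square matrix $M$ and real $s$, let

$$H_s(M)=\tfrac12(M+M^T)+\tfrac{is}2(M-M^T),\qquad J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.$$

Our basic tool is the following lemma. Bisection by winding numbers is classical (see [**5**]). The area argument is akin to Bendixson's criterion, and cutting along short paths is in the spirit of the planar separator theorem [**7**].

**LEMMA 1.** *Let $G\colon\mathbf R^2\to\mathbf R^2$ be 1-Lipschitz, with $\operatorname{div}G\geqslant\gamma$ almost everywhere, where $0<\gamma\leqslant1$. Suppose that $G$ has no zero in $|z|\geqslant R$ and has nonzero winding number along $|z|=R$. Let $0<\varepsilon\leqslant R/2$ and $\ell=\log_2(R/\varepsilon)$. Let $N=O(\gamma^{-2}\log(2/\gamma))$ be the least positive integer with*

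$$(1+\gamma^2/10)^N\geqslant32N^2.$$

*Then a point with $|G(z)|\leqslant6\varepsilon$ can be found deterministically with $O(4^NN^6\ell^4)$ evaluations of $G$, or by a randomised method with $O(N^6\ell^4)$ evaluations. The evaluations are at points of norm $O(R)$ and may have error $2^{-N}\varepsilon/100$. The arithmetic work exceeds these bounds by at most a factor polynomial in $N$ and $\ell$.*

PROOF: Write $\widetilde G$ for the computed values and $\delta=2^{-N}\varepsilon/100$. We evaluate $G$ at every vertex constructed below, and halt as soon as $|\widetilde G|\leqslant2\varepsilon$. We may therefore assume that $|G|>\varepsilon$ at all vertices.

Call a segment *safe* if its length is at most $|G(z)|/2$ at one of its endpoints $z$. A polygonal path is safe if all its sides are. The values of $G$ on a safe segment, and the computed values at its ends, lie in the disc of radius $0.51|G(z)|$ about $G(z)$, which omits $0$. Hence the winding number of $G$ along a closed safe path equals that of the polygon of computed values about $0$. It can thus be calculated exactly.

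*Step 1. Doubling the field.* Let $\sigma=|\widetilde G(z)|$. We find a safe path from $z$, with at most $N$ sides and length at most $N\sigma/4$, to a point where $|\widetilde G|\geqslant2\sigma$.

Put $\tau=\gamma/8$ and $\Phi(u)=u+\tau G(u)$. This map is injective and Lipschitz, and almost everywhere

$$\det\Phi'=1+\tau\operatorname{div}G+\tau^2\det G'\geqslant1+\tau\gamma-\tau^2\geqslant1+\gamma^2/10.$$

So $\Phi^N$ multiplies areas by at least $32N^2$.

Let $\Delta$ be the disc of radius $\sigma/4$ about $z$. Call $u\in\Delta$ *good* if $|G(\Phi^j(u))|\geqslant4\sigma$ for some $0\leqslant j<N$. If $u$ is not good, its first $N$ steps are each shorter than $\sigma/2$, so $|\Phi^N(u)-z|\leqslant N\sigma$. The points that are not good therefore have area at most $\pi\sigma^2/32$, which is half the area of $\Delta$.

A *trial* starts at some $z_0\in\Delta$ and computes $z_{j+1}=z_j+\tau\widetilde G(z_j)$. It succeeds at the first $j<N$ with $|\widetilde G(z_j)|\geqslant2\sigma$, and fails if there is no such $j$. Suppose that $z_0$ is within $2^{-N}\sigma$ of a good point $u$. Then

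$$|z_j-\Phi^j(u)|\leqslant2^j(2^{-N}\sigma+\delta)\leqslant\sigma\qquad(j<N),$$

so the trial succeeds. On success the path $z,z_0,\dots,z_j$ is safe, and each side has length at most $\sigma/4$.

The deterministic method tries the $O(4^N)$ points of a $2^{-N}\sigma$-net in $\Delta$. The randomised method chooses $z_0$ uniformly in $\Delta$, and needs at most two trials on average.

*Step 2. Reaching a lattice.* Fix $\rho$ with $\varepsilon\leqslant\rho\leqslant R$. Starting at any point $z$, repeat Step 1 as long as $|\widetilde G|<\rho/N$. There are at most $\ell$ repetitions. The values of $\sigma$ used have sum at most $2\rho/N$, so the path has length at most $\rho/2$.

At its end $|G|\geqslant\rho/(2N)$, so a safe segment leads to a nearest point of the lattice $(\rho/(4N))\mathbf Z^2$. Call this lattice point the *anchor* of $z$. The whole path has $O(N\ell)$ sides and stays within $\rho$ of $z$.

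*Step 3. Joining two points.* Let $|a-b|\leqslant\rho$. We join $a$ to $b$ by a safe path that stays within $\rho$ of the segment $[a,b]$.

Compute the anchors of $a$ and $b$. Maintain a set $\Lambda$ of lattice points already joined to $a$, initially just the anchor of $a$. If the anchor of $b$ belongs to $\Lambda$, we are done. Otherwise bisect $[a,b]$, always keeping one endpoint with its anchor in $\Lambda$ and one with its anchor outside $\Lambda$. After $O(\ell)$ bisections the endpoints $p,p'$ satisfy $|p-p'|\leqslant\varepsilon/2$, so $[p,p']$ is safe. This segment and the two anchor paths join a new lattice point to $a$, and we add that point to $\Lambda$.

All these anchors are within $2\rho$ of $a$, so there are at most $(16N+1)^2$ rounds. The final path has $O(N^3\ell)$ sides, and Step 1 has been used $O(N^2\ell^2)$ times.

*Step 4. Shrinking a loop.* We maintain a closed safe path $\Gamma$ that has $O(N^3\ell)$ sides and nonzero winding number, and lies in a disc of radius $6\rho$.

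Initially $\rho=R$. Divide the boundary of $[-3R,3R]^2$ into 24 segments of length $R$ and apply Step 3 to each. The $R$-neighbourhood of each segment is convex and contains no zero of $G$. So the resulting loop has the same winding number as the square, and it lies in $|z|\leqslant6R$.

Now let $\Gamma$ lie in the disc of radius $6\rho$ about $c$. Divide each side into 12 equal parts. These parts have length at most $\rho$. They are safe, because on a safe side $|G|$ is at least the length of that side. Let $v_1,\dots,v_m$ be the vertices in cyclic order, and put

$$v_{ij}=c+\tfrac j6(v_i-c),\qquad0\leqslant j\leqslant6.$$

Use Step 3 to join $v_{ij}$ to $v_{i,j+1}$ for $j<6$, and to $v_{i+1,j}$ for $0<j<6$. For $j=6$ use the sides of $\Gamma$, and for $j=0$ use constant paths.

We obtain $6m$ loops with four corners each. Every added path is traversed once in each direction, so their winding numbers add up to that of $\Gamma$. Choose one with nonzero winding number. It has $O(N^3\ell)$ sides and lies within $3\rho$ of any of its corners. Replace $\Gamma$ by this loop and $\rho$ by $\rho/2$.

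When $\rho<\varepsilon$, the current disc contains a zero of $G$, and its centre satisfies $|G|\leqslant6\varepsilon$. There are $O(\ell)$ stages, each using Step 3 $O(N^3\ell)$ times. So Step 1 is used $O(N^5\ell^4)$ times, and the stated counts follow. The centres move by $O(R)$ in total, so all points used have norm $O(R)$. ∎

The next lemma expresses $\lambda(M)$ by eigenvalues. The corresponding formula for complex subspaces is the description of higher rank numerical ranges by Li and Sze [**6**]. We need real planes. The normal form in the proof is of a kind known from invariant cones in Lie algebras [**12**], and we derive it directly.

**LEMMA 2.** *For every real $M$, $\lambda(M)=\sup_{s\in\mathbf R}\lambda_2(H_s(M))$.*

PROOF: Let $S$ and $A$ be the symmetric and skew-symmetric parts of $M$. If $M$ is symmetric on a plane $V$, the Hermitian forms of $H_s(M)$ and $S$ agree on $V+iV$. The minimax principle gives $\lambda_2(H_s(M))\leqslant\lambda(M)$.

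For the converse, subtract $cI$ from $M$, where $c<\lambda(M)$ is not an eigenvalue of $S$. It then suffices to assume that $\lambda(M)>0$ and $S$ is nonsingular, and to find $s$ with $\lambda_2(H_s(M))>0$. These conditions are invariant under real congruence.

If $S$ has at most one negative eigenvalue, take $s=0$. A skew form on a three-dimensional space vanishes on some plane, so $S$ cannot have three negative eigenvalues. We may thus assume $S=(-I_2)\oplus I_{n-2}$.

For $X=[x_1\ x_2]\in\mathbf R^{(n-2)\times2}$, let $v_1,v_2$ be the columns of $\begin{bmatrix}I\\X\end{bmatrix}$, and put $\omega(X)=v_1^TAv_2$. If $\|X\|\leqslant1$, then $S$ is negative semidefinite on their span, so $\omega(X)\neq0$. Hence

$$\omega(X)^2/\det(I-X^TX)$$

tends to infinity at the boundary of $\|X\|<1$, and attains a minimum inside.

The planes with $\|X\|<1$ are exactly those on which $S$ is negative definite. The displayed ratio is the quotient of the determinants of the forms $A$ and $S$ on the plane, so it does not depend on coordinates. After a further congruence preserving $S$, the minimum is at $X=0$. The denominator has no linear term there, so neither has $\omega$. This means that $A=aJ\oplus E$, with $a\neq0$ and $E$ skew-symmetric.

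Now $\omega(X)=-a+x_1^TEx_2$. If $E\ne0$, take a unit vector $x_2$ with $|Ex_2|=\|E\|$, and let $x_1=\theta Ex_2/\|E\|$ with $|\theta|\leqslant1$. These columns are orthogonal, so $\|X\|\leqslant1$, and $\omega(X)=-a+\theta\|E\|$. It follows that $\|E\|<|a|$. Choose $s$ with $s\|E\|<1<s|a|$. Then

$$H_s(M)=(-I+isaJ)\oplus(I+isE)$$

has exactly one nonpositive eigenvalue. ∎

We also need the standard treatment of the strongly monotone case.

**LEMMA 3.** *Suppose that $\langle v,\widehat Mv\rangle\geqslant\mu|v|^2$ for all $v$, and let $0<\mu,\delta\leqslant1$. Then (1.2) with data $(\widehat M,q,h)$ has a unique solution $x$, which is $\mu^{-1}$-Lipschitz in $q$. It can be computed within $\delta$ with*

$$O\Big(n^2\log\frac{n(2+\|\widehat M\|+|q|)}{\mu\delta}\Big)$$

*queries and polynomially many arithmetic operations.*

PROOF: Existence, uniqueness and the Lipschitz bound hold because the operator is maximal monotone and strongly monotone. Complementarity gives $|x|\leqslant b:=(1+|q|)/\mu$.

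We use the ellipsoid method with certificates [**8**]. For a field $F$ of norm at most $L$ on $[0,b]^n$, it makes $O(n^2\log(2+nLb/\eta))$ evaluations and polynomially many operations. It returns points $x_j$ of the box and convex weights $\xi_j$ with $\sum\xi_j\langle F(x_j),x_j-u\rangle\leqslant\eta$ for all $u$ in the box.

Take $F(u)=\widehat Mu+y(u)+q$, where $y(u)$ is the subgradient returned at $u$, and take $\eta=\mu\delta^2$. Since $\langle F(x_j),x_j-x\rangle\geqslant\mu|x_j-x|^2$, the point $\sum\xi_jx_j$ is within $\delta$ of $x$. ∎

If $M$ is regular, there is an $R\geqslant1$ such that

$$|x|\leqslant R|r|\quad\text{for every }r\in\mathbf R^n\text{ and every solution }x\text{ of (1.1)}.\tag{2.1}$$

Otherwise, normalising solutions and passing to a limit would give a nonzero solution for $r=0$.

**THEOREM 1.** *Let $M$ be regular. Suppose that we are given $R$ as in (2.1), and $\kappa\geqslant1$, $s\in\mathbf R$ and $w\in\mathbf C^n$ with*

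$$H_s(M)+ww^*\succeq\kappa^{-1}I,\qquad\kappa^{-1}\leqslant s\leqslant\kappa,\qquad|w|\leqslant\kappa,\qquad\|M\|\leqslant\kappa.\tag{2.2}$$

*Then a randomised algorithm finds an $\varepsilon$-solution of (1.2) with a number of queries and arithmetic operations polynomial in $n$, $\kappa$ and $\log(R/\varepsilon)$. For fixed $n,\kappa,R$, a deterministic algorithm does so with $O(\log^5(1/\varepsilon))$ queries and a number of operations polynomial in $\log(1/\varepsilon)$.*

PROOF: Let $U=[\operatorname{Re}w\ \ \operatorname{Im}w]$ and $\xi=(1,i)^T$, so that $U\xi=w$ and $\xi\xi^*=I+iJ$. Put

$$\beta=1-\tfrac12\kappa^{-3},\qquad B=\beta I+s^{-1}J,\qquad\widehat M=M+UBU^T.$$

Then

$$H_s(\widehat M)=H_s(M)+ww^*-(1-\beta)UU^T\succeq(2\kappa)^{-1}I.\tag{2.3}$$

In particular, Lemma 3 applies to $\widehat M$ with $\mu=(2\kappa)^{-1}$. For $t\in\mathbf R^2$, let $x(t)$ solve (1.2) with data $(\widehat M,r-Ut,h)$, and define

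$$G(t)=(I-sJ)\big(U^Tx(t)-B^{-1}t\big).$$

The field $G$ is Lipschitz with constant at most $8\kappa^4$. Moreover, $x(t)$ solves (1.2) for the matrix $M$ and the vector

$$r'=r+UB(I-sJ)^{-1}G(t).\tag{2.4}$$

So it is enough to find an approximate zero of $G$. We check the hypotheses of Lemma 1.

*The divergence.* Let $\varphi$ equal $h+\langle r,\cdot\rangle$ on the nonnegative orthant and $+\infty$ elsewhere. Then $v(t):=Ut-\widehat Mx(t)$ belongs to $\partial\varphi(x(t))$. Fix a point $t$ at which $x(\cdot)$ is differentiable; almost every point is of this kind. Let $X=x'(t)$ and $Y=v'(t)=U-\widehat MX$.

Take a cycle $p_0,\dots,p_m=p_0$ in $\mathbf R^2$ and put $t_j=t+\eta p_j$. Cyclic monotonicity of $\partial\varphi$ gives

$$\sum_{j<m}\langle v(t_j)-v(t),\,x(t_{j+1})-x(t_j)\rangle\leqslant0.$$

Dividing by $\eta^2$ and letting $\eta\to0$, we see that the linear map $X^TY$ is cyclically monotone. It is therefore symmetric and positive semidefinite [**10**, Section 24].

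Put $Z=U^TX$. Then $Z^T=X^T\widehat MX+X^TY$, so $H_s(Z^T)\succeq0$ by (2.3). Its complex conjugate $H_s(Z)$ is also positive semidefinite, and hence

$$\operatorname{tr}\big((I-sJ)Z\big)=\xi^*H_s(Z)\xi\geqslant0.$$

Consequently

$$\operatorname{div}G(t)\geqslant-\operatorname{tr}\big((I-sJ)B^{-1}\big)=\frac{2(1-\beta)}{\beta^2+s^{-2}}\geqslant\frac1{2\kappa^5}.$$

*The winding number.* For $0\leqslant\theta\leqslant1$, let $G_\theta$ be the field built in the same way from $\theta h$ and $\theta r+(1-\theta)d$. A solution for $\theta'$ is a solution for $\theta$ after a change of at most $3|\theta-\theta'|$ in the constant vector. By Lemma 3, $G_\theta(t)$ is jointly continuous.

If $G_\theta(t)=0$, then $t=BU^Tx$, where $x$ solves (1.1) for a vector of norm at most 2. By (2.1), $|t|\leqslant4\kappa^2R$. So all the fields $G_\theta$ have the same winding number along $|t|=5\kappa^2R$.

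For $\theta=0$, regularity shows that $t=0$ is the only zero. Near it we have $d-Ut>0$, so $x(t)=0$ and $G_0(t)=-(I-sJ)B^{-1}t$. This linear map has positive determinant. The winding number is therefore 1.

Now apply Lemma 1 to $G/(8\kappa^4)$, with $\gamma=1/(16\kappa^9)$, radius $5\kappa^2R$ and tolerance $\varepsilon/(96\kappa^6)$. Evaluate $G$ by Lemma 3. We obtain $t$ with $|G(t)|\leqslant\varepsilon/(2\kappa^2)$, so that $|r'-r|\leqslant\varepsilon$ in (2.4). Return an approximation to $x(t)$ with error at most $\varepsilon$.

The number $N$ of Lemma 1 is polynomial in $\kappa$, and each evaluation of $G$ takes $O(n^2(N+\log(n\kappa R/\varepsilon)))$ queries. Both assertions follow. ∎

**COROLLARY 1.** *If $M$ is a fixed regular matrix with $\lambda(M)>0$, an $\varepsilon$-solution of (1.2) can be found deterministically with $O(\log^5(1/\varepsilon))$ queries.*

PROOF: By Lemma 2, $\lambda_2(H_s(M))>0$ for some $s$. This function of $s$ is even and continuous, so we may take $s>0$. Let $w$ be a large multiple of an eigenvector for the least eigenvalue of $H_s(M)$. Then (2.2) holds for some $\kappa$. ∎

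We turn to lower bounds. A point $a\in[0,1]^2$ is *$\varepsilon$-stationary* for $g$ if $-\nabla g(a)$ is within $\varepsilon$ of the normal cone of the square at $a$. We use the following result of Bubeck and Mikulincer [**4**], which extends the deterministic bound of [**11**]. A randomised algorithm that finds such a point from values and gradients, for every $g\colon[0,1]^2\to\mathbf R$ with 1-Lipschitz gradient, needs at least $\varepsilon^{-1/2+o(1)}$ evaluations.

**LEMMA 4.** *Fix $c>0$. Let $\mathcal G_c$ consist of the $C^1$ functions on $\mathbf R^2$ that vanish outside $[-\frac12,\frac32]^2$ and for which $|g|$, $|\nabla g|$ and the Lipschitz constant of $\nabla g$ are at most $c$. Finding a point within $\varepsilon$ of an $\varepsilon$-stationary point, for every $g\in\mathcal G_c$, needs at least $\varepsilon^{-1/2+o(1)}$ evaluations.*

PROOF: Let $g$ have 1-Lipschitz gradient on the square, and normalise it by $g(0)=0$. If a partial derivative at $0$ exceeds 2 in modulus, it has constant sign, and bisection along one side finds an $\varepsilon$-stationary point with $O(\log(1/\varepsilon))$ evaluations.

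Otherwise extend $g$ by

$$g(-u,v)=3g(u,v)-2g(2u,v),\qquad0\leqslant u\leqslant\tfrac12,$$

and likewise, in turn, across the other three sides. The extension is $C^1$, with uniformly bounded and Lipschitz gradient. Multiply it by a fixed smooth cut-off equal to 1 near the square, and by a small constant. The result lies in $\mathcal G_c$, and evaluating it takes at most four evaluations of $g$.

Finally, suppose that we know a point within $\varepsilon$ of an $\varepsilon$-stationary point $a$. Round each coordinate that is within $\varepsilon$ of 0 or 1 to that value. The new point is within $O(\varepsilon)$ of $a$, and its normal cone contains that of $a$. It is thus $O(\varepsilon)$-stationary for the original function. ∎

**THEOREM 2.** *If $M$ is regular and $\lambda(M)<0$, every randomised algorithm that finds an $\varepsilon$-solution of (1.2) for $r=0$ and all 1-Lipschitz convex $h$ needs at least $\varepsilon^{-1/2+o(1)}$ queries.*

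PROOF: By (1.3) there is $U\in\mathbf R^{n\times2}$ with $U^TMU=-I$. Let $L$ be a left inverse of $U$. Choose $p$ so that $Q=\{p+Ua\colon a\in[0,1]^2\}$ lies in the nonnegative orthant, and put

$$\chi(x)=\min_{v\in Q}\sum_id_i|x_i-v_i|.$$

Let $\psi(a)=\frac12|a|^2$ for $|a|\leqslant3$, and $\psi(a)=3|a|-\frac92$ otherwise. For $g\in\mathcal G_1$ define

$$f(a)=\psi(a)+g(a)-\langle U^TMp,a\rangle,\qquad h(x)=f(L(x-p))+\rho\chi(x).$$

Both functions are convex, and $f$ is $C^1$ with gradient bounded independently of $g$. A query to $h$ takes one evaluation of $g$.

Let $x$ solve (1.2) for a vector $r'$ with $|r'|\leqslant1$. Put $q=r'+L^T\nabla f(L(x-p))$. Then $|q|\leqslant C$, with $C$ independent of $g$ and $\rho$, and

$$\langle Mx+q,u-x\rangle+\rho\chi(u)-\rho\chi(x)\geqslant0\qquad\text{for all }u\geqslant0.\tag{2.5}$$

We claim that, for a sufficiently large $\rho$ independent of $g$ and $r'$, every such $x$ lies in $Q$. If not, there are $\rho_k\to\infty$ and corresponding solutions $x_k\notin Q$. Taking for $u$ a point of $Q$ that attains $\chi(x_k)$ gives

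$$|Mx_k|+C\geqslant\rho_k\min_id_i.$$

On the other hand, (2.1) gives $|x_k|\leqslant R(C+\rho_k)$. So a subsequence of $x_k/\rho_k$ tends to some $\bar x\neq0$.

On the orthant, $\chi(x)-d^Tx$ is bounded. Replace $u$ by $\rho_ku$ in (2.5), divide by $\rho_k^2$, and pass to the limit. We get $\langle M\bar x+d,u-\bar x\rangle\geqslant0$ for all $u\geqslant0$. Thus $\bar x$ solves (1.1) for $r=d$, contrary to regularity. This proves the claim.

Fix such a $\rho$, and write $x=p+Ua$. We have $U^TMx=U^TMp-a$. Taking $u=p+Ua'$ in (2.5) therefore gives

$$\langle\nabla g(a)+U^Tr',a'-a\rangle\geqslant0\qquad\text{for all }a'\in[0,1]^2.$$

So, for any $\varepsilon$-solution $\tilde x$, the point $L(\tilde x-p)$ is within $O(\varepsilon)$ of an $O(\varepsilon)$-stationary point of $g$. Rescaling $h$ to be 1-Lipschitz changes $\varepsilon$ by a constant factor. Lemma 4 completes the proof. ∎

The following matrix classes are regular (see [**9**, Corollary 1]), so both results apply to them.

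**COROLLARY 2.** *Let $M$ be a fixed strictly copositive matrix, P-matrix or strictly semimonotone matrix with $\lambda(M)\neq0$. Then (1.2) can be solved for all normalised data with a number of queries polynomial in $\log(1/\varepsilon)$ if and only if some $H_s(M)$ has at least $n-1$ positive eigenvalues.*

## 3. AN APPLICATION

The programs considered in [**9**] minimise a convex quadratic function plus a support function. Here we keep only the sign constraints and allow the quadratic part to be nonconvex:

$$(\mathrm P):\quad\text{Minimise }\ \tfrac12x^TDx+r^Tx+h(x)\quad\text{subject to }x\geqslant0.$$

The matrix $D$ is symmetric and strictly copositive, $|r|\leqslant1$, and $h$ is the support function of a nonempty compact convex subset of the unit ball. The Kuhn–Tucker points of (P) are the solutions of (1.2) with $M=D$, and $\lambda(D)=\lambda_2(D)$. In this setting the borderline case can be settled, and the lower bound holds within the class of support functions.

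**THEOREM 3.** *Fix a symmetric strictly copositive $D$. If $D$ has at most one negative eigenvalue, an $\varepsilon$-solution of the Kuhn–Tucker problem of (P) can be found with $O(\log^2(1/\varepsilon))$ queries. Otherwise every randomised algorithm needs at least $\varepsilon^{-1/2+o(1)}$ queries.*

PROOF: We treat the two cases separately.

*Case 1. $D$ has at most one negative eigenvalue.* Choose $u$ with $D+uu^T\succeq0$. For $t\in\mathbf R$, let $x(t)$ solve (1.2) with data $(D+uu^T+\varepsilon I,\ r-tu,\ h)$, and put $G(t)=t-u^Tx(t)$. By Lemma 3, $G$ is $O(1/\varepsilon)$-Lipschitz. Complementarity gives, with $x=x(t)$,

$$x^TDx\leqslant2|x|+G(t)\,u^Tx.\tag{3.1}$$

If $t\neq0$ and $tG(t)\leqslant0$, then $u^Tx/t\geqslant1$, so the last term of (3.1) is nonpositive. Strict copositivity then bounds $|x|$, and hence $|t|$, independently of $\varepsilon$, $r$ and $h$. Thus $G(-T)<0<G(T)$ for a constant $T$.

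Bisection finds $t$ with $|G(t)|\leqslant\varepsilon$ in $O(\log(1/\varepsilon))$ approximate evaluations, each costing $O(\log(1/\varepsilon))$ queries. At this $t$, (3.1) gives $|x|=O(1)$. Since $x$ solves (1.2) for $D$ and $r'=r+\varepsilon x-G(t)u$, we obtain an $O(\varepsilon)$-solution, which suffices.

*Case 2. $D$ has at least two negative eigenvalues.* Choose $p>0$ with $p^TDp=1$. Together with a plane on which $D$ is negative definite, $p$ spans a three-dimensional space $W$. On $W$ the form has one positive and two negative squares. So there is an $n\times2$ matrix $U$ with columns in $W$ and

$$U^TDp=0,\qquad U^TDU=-\alpha^2I.$$

Take $0<\alpha<1/4$ so small that $p+Ua>0$ on $[0,1]^2$. For $|a|\leqslant3$ put

$$v(a)=\frac{p+Ua}{\sqrt{1-\alpha^2|a|^2}},$$

so that $v(a)^TDv(a)=1$. Let $K\subset K'$ be the convex cones of points $\sigma v(a)$, $\sigma\geqslant0$, with $a\in[0,1]^2$ and with $|a|\leqslant3$ respectively.

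The function $-\sqrt{1-\alpha^2|a|^2}$ is smooth and strongly convex on $|a|\leqslant3$. Its homogeneous extension $\phi_0(\sigma v(a))=-\sigma$ is therefore sublinear and Lipschitz on $K'$. Extend $\phi_0$ to a finite sublinear function on $W$ by infimal convolution with a large multiple of the norm. For $g\in\mathcal G_c$, define

$$\phi(\sigma v(a))=\sigma(g(a)-1)\ \text{ on }K',\qquad\phi=\phi_0\ \text{ on }W\setminus K'.$$

If $c<1/4$ is small enough, strong convexity on the section $\{p+Ua\}$ makes $\phi$ convex on $K'$. Also $\phi=\phi_0$ near each nonzero boundary point of $K'$. So $\phi$ is locally convex away from $0$, and by continuity it is convex on $W$. It is positively homogeneous, with a Lipschitz constant $C$ independent of $g$.

Let $\pi$ be the orthogonal projection onto $W$. Take $r=0$ and

$$h(x)=\phi(\pi x)+\rho\operatorname{dist}(x,K).$$

This is a support function. A query takes at most one evaluation of $g$; when $\pi x=0$ we use $\nabla\phi(p)\in\partial\phi(0)$.

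Let $x$ be a solution for $r'$, with $|r'|\leqslant\varepsilon$. Then

$$\langle Dx+r',u-x\rangle+h(u)-h(x)\geqslant0\qquad\text{for all }u\geqslant0.\tag{3.2}$$

Taking $u=0$ gives $x^TDx\leqslant(C+1)|x|$, so $|x|$ is bounded independently of $\rho$. Taking for $u$ the nearest point of $K$ gives

$$\rho\operatorname{dist}(x,K)\leqslant(|Dx|+C+1)\operatorname{dist}(x,K).$$

Hence $x\in K$ for a suitable constant $\rho$. For small $\varepsilon$, the choice $u=p$ shows that $x\neq0$.

By (3.2), $x$ is a stationary point on $K$ of the objective of (P) with $r'$ in place of $r$. In the coordinates $(\sigma,a)\in(0,\infty)\times[0,1]^2$, that objective is

$$\tfrac12\sigma^2+\sigma\big(g(a)-1+\langle r',v(a)\rangle\big).$$

Stationarity in $a$ shows that $a$ is $O(\varepsilon)$-stationary for $g$. Stationarity in $\sigma$ gives $\sigma=1-g(a)-\langle r',v(a)\rangle\geqslant\frac12$ for small $\varepsilon$. So an $\varepsilon$-approximation to $x$ determines $a$ within $O(\varepsilon)$. Rescale $h$ and apply Lemma 4. ∎

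## 4. NUMERICAL EXAMPLES

In the following examples $\Pi$ is the cyclic shift, $(\Pi x)_i=x_{i+1}$, and $e$ is the vector of ones.

**Example 1.** Let

$$M_\delta=\begin{bmatrix}1&2+\delta&2-\delta\\2-\delta&1&2+\delta\\2+\delta&2-\delta&1\end{bmatrix}.$$

These matrices share one strictly copositive quadratic form, with eigenvalues $5,-1,-1$. The eigenvalues of $H_s(M_\delta)$ are $5$ and $-1\pm\sqrt3\,s\delta$. Hence $\lambda(M_0)=-1$, while $\lambda(M_\delta)=5$ for $\delta\neq0$. By Theorem 3, $M_0$ needs $\varepsilon^{-1/2+o(1)}$ queries, even for support functions. By Corollary 1, each other $M_\delta$ needs only $O(\log^5(1/\varepsilon))$.

For $\delta=\varepsilon$, (2.2) holds with $s=2/\varepsilon$ and $\kappa=O(1/\varepsilon)$, and (2.1) holds with a constant $R$. An $\varepsilon$-solution for $M_\varepsilon$ is an $O(\varepsilon)$-solution for $M_0$. So the polynomial dependence on $\kappa$ in Theorem 1 cannot be replaced by polynomial dependence on $\log\kappa$.

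**Example 2.** Take the P-matrix $M=M_2=I+4\Pi$ and, before normalisation,

$$h(x)=|b^Tx|,\qquad b=(3,1,-4),\qquad r=-5e.$$

For $y=\theta b$ with $|\theta|\leqslant1$, the unique $x$ satisfying the three relations in (1.2) is $x_\theta=e+\theta(1,-1,0)$. Since $b^Tx_\theta=2\theta$, the condition $y\in\partial h(x_\theta)$ leaves exactly three solutions:

$$(0,2,1),\qquad(1,1,1),\qquad(2,0,1).$$

None of them, taken as $x^*$, satisfies the Minty condition $\langle Mx+y+r,x-x^*\rangle\geqslant0$ for all $x\geqslant0$ and $y\in\partial h(x)$. For $x^*=x_{\pm1}$ it fails at $x=x_{\pm1/2}$. For $x^*=e$ it fails at $x=e+v$, where $v\neq0$ is small and orthogonal to $e$ and $b$. Corollary 1 applies to this matrix nevertheless.

**Example 3.** Let $n=5$ and $M=I+c\Pi$ with $c>0$. The proper principal minors equal 1 and the determinant is $1+c^5$, so $M$ is a P-matrix. It is positive semidefinite only for $c\leqslant\sqrt5-1\approx1.236$.

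The eigenvalues of $H_s(\Pi)$ are

$$1,\qquad\cos72^\circ\pm s\sin72^\circ,\qquad-\cos36^\circ\pm s\sin36^\circ.$$

The second smallest is greatest at $s=\pm\tan36^\circ$, where it equals $-(3-\sqrt5)/2$. By Lemma 2,

$$\lambda(M)=1-\frac{3-\sqrt5}2\,c.$$

Thus, for Lipschitz convex $h$, problem (1.2) takes $O(\log^5(1/\varepsilon))$ queries when $c<(3+\sqrt5)/2\approx2.618$, and at least $\varepsilon^{-1/2+o(1)}$ queries when $c>(3+\sqrt5)/2$.
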